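# A SHORT PROOF OF THE DUAL GUARANTEE FOR PRIMAL-DUAL CONSTRAINED DIFFUSION SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal-Dual Constrained Diffusion Sampling (PD-CDS) steers a pretrained diffusion model towards moment constraints by updating Lagrange multipliers along one reverse trajectory. Its main guarantee bounds the average dual gap by an explicit bias plus a term of order $T^{-1/2}$. The existing proof compares the law of the adaptive sampler with that of an ideal tilted diffusion and takes some 45 pages. This work shows that the comparison is unnecessary. A single inequality, valid at every state, controls the bias of the dual update, so the sampler matters only through its first moment. The resulting proof is elementary and self-contained, and it recovers the original theorem with its explicit constants at every horizon. It also removes the assumption that the reverse kernels are nearly Gaussian, along with the kernel term in the bias.

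## 1 INTRODUCTION

Requirements on a generative model can often be written as bounds on expected values. Duality reduces the search for the closest distribution that meets them to the search for finitely many multipliers. Several methods adjust these multipliers while sampling, using either Langevin dynamics (Liu et al., 2021; Chamon et al., 2024) or a reverse diffusion (Hadou et al., 2026). PD-CDS, introduced by Anonymous (2026), hereafter [PD], does so with a fixed pretrained model. The main theorem of that paper (Thm. 4.4, stated precisely as Thm. D.1) shows that its multipliers are on average optimal up to an explicit bias.

The apparent difficulty is that the multipliers and the state depend on each other, so the state never follows the ideal law associated with the current multiplier. [PD] handles this mismatch with conditional laws, a recursion over pairs of noise levels, Gaussian bridge estimates, and the inequalities of Pinsker and Talagrand. In all, the argument uses 25 auxiliary results.

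This work avoids the mismatch by bounding the bias at an arbitrary state (Sec. 3). At high noise, the posterior mean is close to the prior mean, so it hardly matters how the state was produced. Under the schedules considered in [PD], the number of remaining noise levels does not grow with the horizon, and a crude bound suffices for them. Prop. 3.2 covers both cases in one inequality. Together with a first-moment estimate and the usual telescoping argument for projected ascent, it yields a bound (Thm. 4.2) that is never larger than the original one (Cor. 4.3). No result of [PD] is assumed. The steps shared with it are credited in App. A and proved again here.

## 2 PRELIMINARIES

### 2.1 DIFFUSION MODEL

Let $\tilde\pi_0$ be a probability measure on $\mathbb R^d$. Given a schedule $\beta_1,\dots,\beta_T\in(0,1)$, set $\alpha_t=1-\beta_t$, $\rho_t=\prod_{j\le t}\sqrt{\alpha_j}$, and $\sigma_t^2=1-\rho_t^2$. The forward process (Ho et al., 2020) has marginals

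$$\tilde X_t=\rho_t\tilde X_0+\sigma_t\varepsilon,\qquad \tilde X_0\sim\tilde\pi_0,\quad \varepsilon\sim\mathcal N(0,I)\ \text{independent}.$$

We write $\tilde p_t$ for the density of $\tilde X_t$, $t\ge1$. The schedule is called *fixed* if, as in [PD, Thm. D.1],

$$0<\beta_{\min}\le\beta_t\le\beta_{\max}<1$$

with bounds independent of $T$. In that case, we put $q=\sqrt{1-\beta_{\min}}<1$.

### 2.2 CONSTRAINED DIFFUSION SAMPLING

For $g:\mathbb R^d\to\mathbb R^m$, consider the problem

$$\min_\mu\ \mathrm{KL}(\mu\|\tilde\pi_0)\quad\text{subject to}\quad \mathbb E_\mu[g]\le0, \tag{PI}$$

whose dual function is $\tilde d(\lambda)=\min_\mu\{\mathrm{KL}(\mu\|\tilde\pi_0)+\lambda^\top\mathbb E_\mu[g]\}$ for $\lambda\in\mathbb R^m_+$. Each multiplier defines a tilted measure and a Doob function,

$$\mu^\lambda(dz)=Z_\lambda^{-1}e^{-\lambda^\top g(z)}\tilde\pi_0(dz),\qquad \tilde h_t^\lambda(x)=\mathbb E\big[e^{-\lambda^\top g(\tilde X_0)}\mid\tilde X_t=x\big],$$

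where $Z_\lambda$ is the normalizing constant. The following hypotheses, all of which are made in [PD], are in force throughout.

**Assumption 2.1.** The map $g$ is $C^1$, with $\|g\|\le G$ and Jacobian $\|J_g\|_{\rm op}\le L_g$ on $\mathbb R^d$. The measure $\tilde\pi_0$ is supported in $\{\|z\|\le R_X\}$. Some $\mu^\dagger$ with $\mathrm{KL}(\mu^\dagger\|\tilde\pi_0)<\infty$ has $\mathbb E_{\mu^\dagger}[g_i]\le-\delta<0$ for all $i$.

**Assumption 2.2.** The score model satisfies $s_\theta(\cdot,t)=\nabla\log\tilde p_t$ for every $t$.

Fix a maximizer $\lambda^\star$ of $\tilde d$ over $\mathbb R^m_+$ and a radius $R>0$ with $\|\lambda^\star\|\le R$. By Prop. 3.1 below, any positive $R\ge\mathrm{KL}(\mu^\dagger\|\tilde\pi_0)/\delta$ will do. Let $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le R\}$, with Euclidean projection $\Pi_\Lambda$ and diameter $R_\Lambda\in[R,2R]$.

> **Algorithm 1** PD-CDS [PD], with constant step size $\eta>0$
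>
> Start from $\lambda_T=0$ and $X_T\sim\mathcal N(0,I)$. For $t=T,\dots,1$:
>
> 1. Guidance: $\hat x_t=\rho_t^{-1}\big(X_t+\sigma_t^2s_\theta(X_t,t)\big)$ and $s_t=-J_g(\hat x_t)^\top\lambda_t$.
> 2. Readout: $\hat g_t=g\big(\hat x_t+\rho_t^{-1}\sigma_t^2s_t\big)$.
> 3. Primal step: $X_{t-1}=\alpha_t^{-1/2}\big(X_t+\beta_t(s_\theta(X_t,t)+s_t)\big)+\sqrt{\beta_t}\,\xi_t$, with fresh $\xi_t\sim\mathcal N(0,I)$.
> 4. Dual step: $\lambda_{t-1}=\Pi_\Lambda(\lambda_t+\eta\hat g_t)$.

The quantity to be bounded is

$$\mathrm{Gap}_T\triangleq\tilde d(\lambda^\star)-\frac1T\sum_{t=1}^T\mathbb E\big[\tilde d(\lambda_t)\big].$$

## 3 THE BIAS OF THE DUAL UPDATE

### 3.1 EXACT GRADIENT AND POSTERIOR MEAN

By Bayes' rule, the posterior mean of a clean sample with prior $\mu^\lambda$, given the observation $x$ at level $t$, is

$$\bar x_t^\lambda(x)\triangleq\frac{\int z\,e^{\ell_{t,x}(z)}\mu^\lambda(dz)}{\int e^{\ell_{t,x}(z)}\mu^\lambda(dz)},\qquad\text{for }\ \ell_{t,x}(z)=\frac{\rho_t\,x^\top z-\rho_t^2\|z\|^2/2}{\sigma_t^2}. \tag{1}$$

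We first collect two standard facts, which are proved in App. B.1.

**Proposition 3.1.** *The function $\tilde d$ attains its maximum on $\mathbb R^m_+$, and every maximizer has norm at most $\mathrm{KL}(\mu^\dagger\|\tilde\pi_0)/\delta$. For all $\lambda\in\mathbb R^m_+$, $t\ge1$, and $x\in\mathbb R^d$,*

$$\tilde d(\lambda^\star)-\tilde d(\lambda)\le(\lambda^\star-\lambda)^\top\mathbb E_{\mu^\lambda}[g], \tag{2}$$

$$\rho_t\,\bar x_t^\lambda(x)=x+\sigma_t^2\big(\nabla\log\tilde p_t(x)+\nabla\log\tilde h_t^\lambda(x)\big). \tag{3}$$

Thus, the ideal ascent direction is $\mathbb E_{\mu^{\lambda_t}}[g]$. By Tweedie's identity (3), Alg. 1 would use $g(\bar x_t^{\lambda_t}(X_t))$ if its guidance were exact. It remains to compare these two vectors.

### 3.2 A POINTWISE BOUND

Define

$$\tau_t=\min\Big\{R_X,\frac{\sqrt d\,\sigma_t}{\rho_t}\Big\},\qquad w_t=\frac{R_X\rho_t}{\sigma_t^2},\qquad u_t(x)=w_t\big(\|x\|+R_X+\sqrt d\big).$$

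**Proposition 3.2.** *For all $\lambda\in\mathbb R^m_+$, $t\ge1$, and $x\in\mathbb R^d$,*

$$\big\|g(\bar x_t^\lambda(x))-\mathbb E_{\mu^\lambda}[g]\big\|\le L_g\tau_t+2G\min\{1,u_t(x)\}. \tag{4}$$

The proof is in App. B.2. In [PD], the term $L_g\tau_t$ bounds this error *on average over the ideal law* of $x$, and the bound must then be transferred to the sampler. Prop. 3.2 shows that the same term works at *every* $x$, up to a remainder whose weight $w_t$ decays geometrically under a fixed schedule. Since (4) is deterministic, it can be evaluated at $(X_t,\lambda_t)$ however the two are coupled.

## 4 THEORETICAL GUARANTEE

All that is needed from the primal step is a first moment. Let $v_T=\sqrt d$ and

$$v_{t-1}=\frac{\sqrt{\alpha_t}\,\sigma_{t-1}^2}{\sigma_t^2}\,v_t+\frac{\beta_t\rho_{t-1}}{\sigma_t^2}R_X+\frac{\beta_t}{\sqrt{\alpha_t}}L_gR_\Lambda+\sqrt{d\beta_t},\qquad t=T,\dots,2. \tag{5}$$

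Set $M=\max_{1\le t\le T}v_t+R_X+\sqrt d$ and $W=\sum_{t=2}^Tw_t$.

**Lemma 4.1.** *It holds that $\mathbb E\|X_t\|\le v_t$ for $1\le t\le T$. For a fixed schedule, $M$ and $W$ are bounded independently of $T$.*

See App. C.1. Write $e_t=s_t-\nabla\log\tilde h_t^{\lambda_t}(X_t)$ for the guidance error. The readout and Tweedie errors of [PD, (62) and (51)] are

$$\varepsilon_{\rm read}=\frac1T\sum_{t=1}^T\mathbb E\min\Big\{2G,\ L_g\frac{\sigma_t^2}{\rho_t}\|e_t\|\Big\}\le2G,\qquad \varepsilon_{\rm TW}=\frac1T\sum_{t=1}^T\tau_t\le R_X. \tag{6}$$

**Theorem 4.2.** *Under Ass. 2.1 and 2.2, for every schedule, every $T\ge1$, and every $\eta>0$,*

$$\mathrm{Gap}_T\le R_\Lambda(\varepsilon_{\rm read}+L_g\varepsilon_{\rm TW})+\frac{R^2}{2\eta T}+\frac{\eta G^2}{2}+\frac{2GR_\Lambda(1+MW)}{T}. \tag{7}$$

The proof is in App. C.2. In addition to our hypotheses, [PD, Ass. 4.3] posits a uniform bound $\varepsilon_h$ on the guidance error. It also posits a uniform bound $\varepsilon_{\rm GD}^2/2$ on the KL divergence between each exact reverse kernel and its Gaussian approximation. Neither is used in Thm. 4.2, which implies the original result.

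**Corollary 4.3** ([PD, Thm. 4.4 and Thm. D.1])**.** *For a fixed schedule, $\eta=2R/(G\sqrt T)$, and every $T\ge1$,*

$$\mathrm{Gap}_T\le C+\frac A{\sqrt T}+\frac BT,\qquad C=R_\Lambda(\varepsilon_{\rm read}+L_g\varepsilon_{\rm TW})+\Delta_{\rm ker}, \tag{8}$$

*where $A,B,\Delta_{\rm ker}\ge0$ are the constants of [PD], recalled in (11). Both $A$ and $B$ are bounded independently of $T$. Moreover, $\Delta_{\rm ker}=O(R(\varepsilon_h+\varepsilon_{\rm GD}))$ with a constant depending only on $G,d,R_X,\beta_{\min},\beta_{\max}$, so that $C=O(R(1+\varepsilon_h+\varepsilon_{\rm GD}))$.*

App. C.3 compares the constants and shows that (8) holds even with $\Delta_{\rm ker}$ and $B$ replaced by zero.

**Why the constants matter.** Inequality (2) alone gives $\mathrm{Gap}_T\le GR_\Lambda$. This already proves the $O(\cdot)$ form in [PD, Thm. 4.4], whose implicit constant depends on $G$. The substance of the result is therefore the explicit bias, and (7) retains the original coefficients of $\varepsilon_{\rm read}$ and $\varepsilon_{\rm TW}$.

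**Scope.** Under a fixed schedule, $\varepsilon_{\rm TW}\to R_X$ as $T\to\infty$. Hence, like the original theorem, (7) bounds the dual gap only up to a bias, and it makes no claim about the law of the output $X_0$.

## 5 CONCLUSION

The dual guarantee of PD-CDS follows from a pointwise estimate on posterior means, a first-moment recursion, and a telescoping sum. No comparison of laws or transition kernels is required. In particular, Thm. 4.2 remains true for any other primal step, with $v_t$ replaced by a bound on $\mathbb E\|X_t\|$.

## AI USE STATEMENT

An AI system developed the proofs and wrote this text. The proofs have not been formally verified.

## REFERENCES

Anonymous. Primal-dual constrained diffusion sampling. Submitted to the *International Conference on Learning Representations* (ICLR 2027), 2026. Cited as [PD].

Luiz F. O. Chamon, Mohammad Reza Karimi, and Anna Korba. Constrained sampling with primal-dual Langevin Monte Carlo. In *Advances in Neural Information Processing Systems*, 2024.

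Valentin De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *Transactions on Machine Learning Research*, 2022.

Alex Dytso, H. Vincent Poor, and Shlomo Shamai (Shitz). Conditional mean estimation in Gaussian noise: A meta derivative identity with applications. *IEEE Transactions on Information Theory*, 69(3):1883–1898, 2023.

Bradley Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

Samar Hadou, Yiğit Berkay Uslu, and Alejandro Ribeiro. Constrained diffusion models with primal-dual inference. *arXiv preprint arXiv:2606.17192*, 2026.

Jonathan Ho, Ajay Jain, and Pieter Abbeel. Denoising diffusion probabilistic models. In *Advances in Neural Information Processing Systems*, 2020.

Xingchao Liu, Xin Tong, and Qiang Liu. Sampling with trustworthy constraints: A variational gradient framework. In *Advances in Neural Information Processing Systems*, 2021.

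Angelia Nedić and Asuman Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19(4):1757–1780, 2009.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

# APPENDIX

## A RELATED WORK

**The original proof.** The closest work is [PD, App. D], which is the only earlier proof of Cor. 4.3 that we know of. Three of its steps are kept here: the projected-ascent inequality, the readout estimate (its Prop. D.7), and the moment recursion (its Lemma D.3). Prop. 3.2 replaces its posterior uncertainty bounds (Sec. D.3.1), its analysis of the sampler-law mismatch (Sec. D.4), and the forgetting estimates behind that analysis (Sec. D.5). Its conditional laws and martingale cancellations are not needed either.

**Primal-dual sampling.** Liu et al. (2021) and Chamon et al. (2024) treat (PI) with Langevin dynamics when the target has a known potential. Hadou et al. (2026) analyze a different diffusion algorithm, which uses a multiplier-conditioned score and averages its dual update over an ensemble. They obtain dual and primal guarantees by splitting the bias into four parts, one of which is again a mismatch between marginals.

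**Classical tools.** The telescoping bound (10) is the regret bound of Zinkevich (2003); see Nedić & Ozdaglar (2009) for related analyses of dual methods. Identity (3) is Tweedie's formula (Efron, 2011). That the derivative of a tilted mean is a covariance is a basic property of exponential families. It underlies the identities of Dytso et al. (2023), score estimates for compactly supported data (De Bortoli, 2022), and [PD, Lemmas D.2 and D.20]. The contribution here is to apply it once, between prior and posterior, and to observe that the resulting pointwise bound fits within the original constants.

## B PROOFS OF SEC. 3

All integrals differentiated below have smooth integrands and are taken against compactly supported measures, which justifies differentiating under the integral sign.

### B.1 PROOF OF PROPOSITION 3.1

*Proof.* Since $\mathrm{KL}(\mu\|\tilde\pi_0)+\lambda^\top\mathbb E_\mu[g]=\mathrm{KL}(\mu\|\mu^\lambda)-\log Z_\lambda$, we have $\tilde d(\lambda)=-\log Z_\lambda$. This function is continuous and vanishes at $0$. Taking $\mu=\mu^\dagger$ in its definition gives $\tilde d(\lambda)\le\mathrm{KL}(\mu^\dagger\|\tilde\pi_0)-\delta\|\lambda\|$ on $\mathbb R^m_+$, and the claims about maximizers follow. Jensen's inequality gives (2):

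$$\tilde d(\lambda^\star)-\tilde d(\lambda)=-\log\mathbb E_{\mu^\lambda}\big[e^{-(\lambda^\star-\lambda)^\top g}\big]\le(\lambda^\star-\lambda)^\top\mathbb E_{\mu^\lambda}[g].$$

Finally, expanding the Gaussian density of $\tilde X_t$ given $\tilde X_0=z$ yields

$$\tilde p_t(x)\,\tilde h_t^\lambda(x)=Z_\lambda(2\pi\sigma_t^2)^{-d/2}e^{-\|x\|^2/(2\sigma_t^2)}\int e^{\ell_{t,x}(z)}\mu^\lambda(dz).$$

By (1), the logarithm of the right-hand side has gradient $(\rho_t\bar x_t^\lambda(x)-x)/\sigma_t^2$, which is (3). ∎

### B.2 PROOF OF PROPOSITION 3.2

*Proof.* Let $D$ be the left-hand side of (4), and write $u=u_t(x)$ and $\ell=\ell_{t,x}$. Since $D\le2G$, we may assume $u<1$. Then $w_t\sqrt d<1$, so

$$R_X<\frac{\sigma_t^2}{\rho_t\sqrt d}\le\frac{\sqrt d\,\sigma_t}{\rho_t},\qquad\text{that is,}\qquad\tau_t=R_X.$$

For $s\in[0,1]$, let $\nu_s$ be the probability measure proportional to $e^{s\ell}\mu^\lambda$ and let $a_s$ be its mean. Thus $\nu_0=\mu^\lambda$ and $a_1=\bar x_t^\lambda(x)$. Each $\nu_s$ is supported in the ball of radius $R_X$, on which $|\ell|\le w_t(\|x\|+R_X)\le u$. By Cauchy–Schwarz, and because a variance is at most the second moment,

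$$\int\|z-a_s\|\,\nu_s(dz)\le R_X,\qquad\text{so}\qquad\Big\|\frac{da_s}{ds}\Big\|=\Big\|\int(z-a_s)\,\ell(z)\,\nu_s(dz)\Big\|\le uR_X.$$

Hence $\|a_1-a_0\|\le uR_X$. As $g$ is $L_g$-Lipschitz,

$$D\le L_g\int\|a_1-z\|\,\nu_0(dz)\le L_g\big(\|a_1-a_0\|+R_X\big)\le(1+u)L_gR_X.$$

Combining this with $D\le2G$ gives

$$D=(1-u)D+uD\le(1-u^2)L_gR_X+2Gu\le L_g\tau_t+2Gu.\qquad∎$$

## C PROOFS OF SEC. 4

### C.1 PROOF OF LEMMA 4.1

*Proof.* Ass. 2.2 and (3) at $\lambda=0$ give $s_\theta(x,t)=(\rho_t\bar x_t^0(x)-x)/\sigma_t^2$. Since $\sigma_t^2=\alpha_t\sigma_{t-1}^2+\beta_t$, the primal step reads

$$X_{t-1}=\frac{\sqrt{\alpha_t}\,\sigma_{t-1}^2}{\sigma_t^2}X_t+\frac{\beta_t\rho_{t-1}}{\sigma_t^2}\,\bar x_t^0(X_t)+\frac{\beta_t}{\sqrt{\alpha_t}}s_t+\sqrt{\beta_t}\,\xi_t.$$

Here $\|\bar x_t^0\|\le R_X$ and $\|s_t\|\le L_gR_\Lambda$, while $\mathbb E\|\xi_t\|$ and $\mathbb E\|X_T\|$ are at most $\sqrt d$. The triangle inequality and backward induction give $\mathbb E\|X_t\|\le v_t$.

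For a fixed schedule, $\sigma_{t-1}\le\sigma_t$ and $\beta_t\le\sigma_t^2$ turn (5) into

$$v_{t-1}\le qv_t+c,\qquad c=R_X+\frac{L_gR_\Lambda}{\sqrt{1-\beta_{\max}}}+\sqrt d.$$

Hence $v_t\le c/(1-q)$ for all $t$. Also, $w_t\le R_Xq^t/\beta_{\min}$, which is summable. ∎

### C.2 PROOF OF THEOREM 4.2

*Proof.* By (3) and Ass. 2.2, the argument of $g$ in step 2 of Alg. 1 equals $\bar x_t^{\lambda_t}(X_t)+\rho_t^{-1}\sigma_t^2e_t$. Since $g$ is bounded and Lipschitz, Prop. 3.2 gives, on every trajectory,

$$b_t\triangleq\big\|\hat g_t-\mathbb E_{\mu^{\lambda_t}}[g]\big\|\le\min\Big\{2G,L_g\frac{\sigma_t^2}{\rho_t}\|e_t\|\Big\}+L_g\tau_t+2G\min\{1,u_t(X_t)\}.$$

Bound the last minimum by $1$ for $t=1$. For $t\ge2$, use $\mathbb E[u_t(X_t)]\le Mw_t$, which follows from Lemma 4.1. Then

$$\frac1T\sum_{t=1}^T\mathbb E[b_t]\le\varepsilon_{\rm read}+L_g\varepsilon_{\rm TW}+\frac{2G(1+MW)}T. \tag{9}$$

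Next, $\Pi_\Lambda$ is nonexpansive and fixes $\lambda^\star$, so

$$\|\lambda_{t-1}-\lambda^\star\|^2\le\|\lambda_t-\lambda^\star\|^2-2\eta(\lambda^\star-\lambda_t)^\top\hat g_t+\eta^2G^2.$$

Summing over $t$ and using $\|\lambda_T-\lambda^\star\|\le R$ gives

$$\frac1T\sum_{t=1}^T(\lambda^\star-\lambda_t)^\top\hat g_t\le\frac{R^2}{2\eta T}+\frac{\eta G^2}2. \tag{10}$$

Finally, (2) implies $\tilde d(\lambda^\star)-\tilde d(\lambda_t)\le(\lambda^\star-\lambda_t)^\top\hat g_t+R_\Lambda b_t$. Averaging over $t$, taking expectations, and applying (9) and (10) proves (7). ∎

### C.3 PROOF OF COROLLARY 4.3

**The original constants.** The following definitions serve only to state the bound of [PD]. For $1\le k<r\le T$ and $a=\rho_r/\rho_k$, the coefficients in [PD, (175)–(176)] are

$$\kappa_{k\to r}=\Big(w_r^2+\frac{d\,a^2\sigma_k^2}{(1-a^2)\sigma_r^2}\Big)^{1/2}.$$

Set $C_{\rm row}=\max_k\sum_{r>k}\kappa_{k\to r}$ and $C_{\rm col}=\max_r\sum_{k<r}\kappa_{k\to r}$, with empty sums equal to zero. The constant $M_{\rm tot}$ of [PD] is our $M$. Write

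$$H=2L_gR_XG+G^2+MC_{\rm row}(L_gR_XG+3G^2).$$

Substituting [PD, (156) and (166)–(168)] into [PD, (19)] gives

$$\begin{aligned}
A&=RG(14+6MC_{\rm row})+6RR_\Lambda H,\\
B&=8R^2H+R_\Lambda G\big[2+(R_X+2\sqrt d)C_{\rm col}\big],\\
\Delta_{\rm ker}&=\frac{R_\Lambda G}T\bigg[\sum_{t=2}^T\Big(\varepsilon_h\sqrt{\tfrac{\beta_t}{\alpha_t}}+\varepsilon_{\rm GD}\Big)+C_{\rm col}\sum_{t=3}^T\Big(\varepsilon_h\tfrac{\beta_t}{\sqrt{\alpha_t}}+\varepsilon_{\rm GD}\sqrt{\beta_t}\Big)\bigg].
\end{aligned} \tag{11}$$

*Proof.* Since $w_r\le\kappa_{1\to r}$, we have $W\le C_{\rm row}$. With $\eta=2R/(G\sqrt T)$ and $R_\Lambda\le2R$, the last three terms of (7) therefore sum to at most

$$\frac{5RG}{4\sqrt T}+\frac{4RG(1+MC_{\rm row})}T\le\frac{RG(6+4MC_{\rm row})}{\sqrt T}\le\frac A{\sqrt T}.$$

This proves (8) for every $T\ge1$, even without the nonnegative terms $\Delta_{\rm ker}$ and $B/T$.

It remains to check the size of the constants. A fixed schedule satisfies $\rho_r\le a\le q^{r-k}$, $\sigma_k\le\sigma_r$, and $\min\{1-a^2,\sigma_r^2\}\ge\beta_{\min}$. Thus

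$$\kappa_{k\to r}\le Kq^{r-k},\qquad K=\frac{R_X}{\beta_{\min}}+\sqrt{\frac d{\beta_{\min}}},$$

and $C_{\rm row},C_{\rm col}\le K/(1-q)$. By Lemma 4.1, $A$ and $B$ are then bounded independently of $T$. Moreover,

$$\Delta_{\rm ker}\le2RG\Big(1+\frac K{1-q}\Big)\Big(\frac{\varepsilon_h}{\sqrt{1-\beta_{\max}}}+\varepsilon_{\rm GD}\Big).$$

Together with (6), this gives $C\le2R(2G+L_gR_X)+\Delta_{\rm ker}=O(R(1+\varepsilon_h+\varepsilon_{\rm GD}))$. ∎
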